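\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newcommand{\eff}{\mathit{eff}}
\newcommand{\fl}[1]{\mathit{#1}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}

\begin{document}
\title{Completeness with one argument at a time in an action language-based model of argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Completeness with one argument at a time}
\institute{}
\maketitle

\begin{abstract}
The order in which arguments are enunciated can be used to single out one extension of an abstract argumentation framework. Munro et al.\ encode this process in an action language and show that each complete labelling is the outcome of some dialogue, in which whole sets of arguments are enunciated at once. We show that their transformation can require half of the arguments in a single turn, and we give a new one, terminating and correct, that needs only one argument per turn. Unless the framework is a clique of mutual attacks, each complete labelling is the outcome of a permutation of the arguments. On a clique one repetition suffices, and no transformation that ignores the names of the arguments can do with permutations alone. We also give terminating transformations whose outcomes on permutations are exactly the preferred labellings, or exactly the stable ones when some exist. These two may take exponentially many steps, which is unavoidable for polynomial-time computable transformations under the Exponential Time Hypothesis.

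\keywords{Abstract Argumentation Framework \and Action Description Language \and Order of Enunciation \and Completeness.}
\end{abstract}

\section{Introduction}

In a dialogue, participants usually put forward their arguments one by one, and what is accepted in the end may depend on who spoke when. An abstract argumentation framework (AAF)~\cite{dung} keeps the arguments and the attacks but forgets this order. It may then have several extensions, with nothing to choose between them. Munro et al.~\cite{munro24} restore the order by transforming an AAF into a context of an action description language (ADL), where each enunciation sets off a chain of updates. They establish that the updates stop (termination), that they stop at a complete labelling (correctness) and, for their ``last enunciated last updated'' transformation, that every complete labelling is the outcome of some dialogue (completeness). However, the dialogue in their completeness proof enunciates all the rejected arguments at once, then all the accepted ones, then all the undecided ones. Their theorem thus does not tell what can be achieved by only choosing the order in which the arguments are spoken. They also leave open the preferred semantics, where the difficulty is maximality, and the stable semantics, where it is termination.

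In this paper we address both questions within the same ADL. Our contributions are as follows. First, we show that the transformation of~\cite{munro24} has to be changed: on some frameworks with $n$ arguments, it reaches a certain stable labelling only if $n/2$ arguments are enunciated together, however long the dialogue is. Secondly, and this is our main result, we give a correct transformation that takes at most $2n+2$ steps per turn and reaches every complete labelling with one argument per turn. No argument has to be repeated, except for one repetition for the all-undecided labelling of a clique. Cliques are an exception for every transformation that ignores the names of the arguments, so the result is optimal among these. We also give a variant that only looks at direct conflicts, and determine exactly which labellings it reaches. Finally, we give terminating transformations for the preferred and stable semantics. The first always returns a preferred labelling, the second returns a stable labelling whenever there is one, and both reach all such labellings by permutations. Their number of steps is exponential in the number of arguments that the grounded labelling leaves undecided, and we give a conditional exponential lower bound.

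\section{Related work}

Our problem is to map orders of enunciation onto the extensions of a fixed framework by deterministic update rules. We review the work closest to this problem and the ideas we borrow.

\subsubsection{Action languages for AAF.} Munro et al.\ first modelled acyclic frameworks~\cite{munro23} in the ADL of Sarmiento et al.~\cite{sarmiento}. Such a framework has a single complete extension, so the order affects the traces but not the outcome. Cycles are handled in~\cite{munro24}, which contains, to our knowledge, the strongest completeness theorem for this model. We keep its notion of completeness, its encoding of labels and its four update events. What we change is the way an enunciation prepares the updates, together with the priorities between them.

\subsubsection{Step-wise construction of labellings.} Caminada and Pigozzi~\cite{cp} repair a labelling by contracting it to its down-admissible labelling and expanding the result to its up-complete labelling. Our two update phases are their construction, and Theorems~\ref{th:term} and~\ref{th:corr} check that the ADL carries it out. Dauphin et al.~\cite{dauphin} study update relations whose fixpoints are labellings, and Thimm~\cite{thimm} builds extensions by successively selecting initial sets. In these two approaches the different extensions come from choices made during the computation. Here the computation is deterministic and the only choice is the order of the arguments.

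\subsubsection{Orders on arguments.} Zaninotto et al.~\cite{zaninotto} ask whether some preference order yields a given labelling under a preference-based reduction. Such an order modifies the attacks, whereas our outcomes must be labellings of the unmodified graph. Gadouleau and Kutner~\cite{gk} study update orders for the two-valued network whose fixed points are the kernels of a graph, which correspond to stable extensions. We also use two standard devices: ordering the vertices of a graph by distance to prescribe the sinks of an acyclic orientation, and lexicographic search for a maximal set.

\section{Preliminaries}

This section fixes the notation for AAFs and for the ADL, and recalls the transformation of~\cite{munro24}.

\subsection{Abstract Argumentation Framework (AAF)}

An AAF is a pair $AF=(A,\mathcal{R})$, where $A$ is a set of $n\geq 1$ arguments and $(x,y)\in\mathcal{R}\subseteq A\times A$ means that $x$ attacks $y$. Two arguments, possibly equal, are \emph{in conflict} if one attacks the other. \emph{Components} and \emph{distances} refer to the undirected graph of conflicts. We call $AF$ a \emph{clique} if $n\geq 2$ and $\mathcal{R}=\{(x,y)\in A^2\mid x\neq y\}$.

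For $E\subseteq A$, let $E^+$ be the set of arguments attacked by a member of $E$. The set $E$ is \emph{conflict-free} if $E\cap E^+=\emptyset$, and it \emph{defends} $x$ if all attackers of $x$ are in $E^+$. It is \emph{admissible} if it is conflict-free and defends its members. It is a \emph{complete} extension if, moreover, it contains every argument it defends. The \emph{grounded} extension is the least complete extension. The \emph{preferred} extensions are the maximal admissible sets, and they are complete. The \emph{stable} extensions are the sets with $E^+=A\setminus E$, and they are preferred~\cite{dung}.

A labelling of $A$ by IN, OUT and UNDEC is \emph{complete} if an argument is IN exactly when all its attackers are OUT, and OUT exactly when some attacker is IN. The complete labellings are those whose IN set is a complete extension $E$ and whose OUT set is $E^+$~\cite{bcg}. Such a labelling is called grounded, preferred or stable when $E$ is.

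\begin{figure}[t]
\centering
\begin{tikzpicture}[arg/.style={draw,circle,inner sep=2pt}]
\node[arg] (a1) at (0,0) {$a_1$};
\node[arg] (a2) at (0,-1.5) {$a_2$};
\node[arg] (b1) at (3,0) {$b_1$};
\node[arg] (b2) at (3,-1.5) {$b_2$};
\draw[<->] (a1) -- (b1);
\draw[<->] (a2) -- (b2);
\draw[->] (b1) -- (a2);
\draw[->] (b2) -- (a1);
\end{tikzpicture}
\caption{The framework $AF_2$ of Example~\ref{ex:run}.}
\label{fig:run}
\end{figure}

\begin{example}\label{ex:run}
For $k\geq 1$, let $AF_k$ have the arguments $a_1,\dots,a_k,b_1,\dots,b_k$, where $a_j$ attacks $b_j$ and each $b_j$ attacks all of $a_1,\dots,a_k$ (see Figure~\ref{fig:run}). Its complete extensions are $\emptyset$, $\{a_1,\dots,a_k\}$ and $\{b_1,\dots,b_k\}$. The last two are stable.
\end{example}

\subsection{Action Description Language (ADL)}
\label{sec:adl}

We use the ADL of~\cite{sarmiento} as adapted in~\cite{munro24}. A \emph{state} gives a truth value to each of finitely many \emph{fluents}. Events are either \emph{actions} or \emph{exogenous events}. The effect $\eff(e)$ of an event is a conjunction of literals, and fluents on which no occurring event acts keep their value. An exogenous event is \emph{triggered} in the states that satisfy a propositional formula $tri(e)$. A \emph{context} specifies the fluents, the events, an initial state and a strict partial order $\succ$ of priority on events. A \emph{transformation} assigns a context to each AAF, with one action $enunciate_x$ per argument.

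A \emph{dialogue} is a finite list of non-empty subsets of $A$, its \emph{turns}. A turn gathers the actions that have the same rank in the sequences of~\cite{munro24}. The dialogue determines a unique path. If some exogenous events are triggered, exactly the $\succ$-maximal triggered events occur, simultaneously, and we call this a \emph{step}. Otherwise the state is called \emph{argumentative}, and the arguments of the next turn are enunciated. We put no bound on the time horizon.

In~\cite{munro24}, the fluents $p_x$, $i_x$ and $o_x$ say that $x$ is present, in and out, and $cA_{y,x}$ holds iff $(y,x)\in\mathcal{R}$. Initially every argument is absent, out and not in. Enunciating $x$ has the effect $p_x\wedge i_x\wedge\neg o_x$, and the label of $x$ is then changed by four \emph{update events}:
\begin{align*}
tri(\Delta^1_{y,x})&\equiv p_x\wedge i_x\wedge p_y\wedge cA_{y,x}\wedge\neg o_y, & \eff(\Delta^1_{y,x})&\equiv\neg i_x,\\
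tri(I^1_x)&\equiv p_x\wedge o_x\wedge\textstyle\bigwedge_y(cA_{y,x}\rightarrow\neg i_y), & \eff(I^1_x)&\equiv\neg o_x,\\
tri(\Delta^2_{y,x})&\equiv p_x\wedge\neg o_x\wedge p_y\wedge cA_{y,x}\wedge i_y, & \eff(\Delta^2_{y,x})&\equiv o_x,\\
tri(I^2_x)&\equiv p_x\wedge\neg i_x\wedge\textstyle\bigwedge_y(cA_{y,x}\rightarrow o_y), & \eff(I^2_x)&\equiv i_x.
\end{align*}
The priorities are $I^1_x\succ I^2_x$, and all $\Delta^1$ and $I^1$ events are above all $\Delta^2$ events. In the ``last enunciated last updated'' transformation, enunciating $x$ also sets a fluent $l_x$. Each update event on $x$ has an $f$-copy, which requires $\neg l_x$, and an $l$-copy, which requires $l_x$ and switches it off. The previous priorities apply within each family of copies, and every $f$-copy is above every $l$-copy.

Let $P$ denote the set of present arguments and $AF_P$ the restriction of $AF$ to $P$. The \emph{outcome} of a dialogue is the labelling of $AF_P$ in the argumentative state that follows its last turn: $x$ is IN if $i_x$ holds, OUT if $o_x$ holds, and UNDEC if neither does. The dialogue \emph{reaches} a labelling $\mathcal{L}$ of $AF$ if it enunciates every argument and its outcome is $\mathcal{L}$. It is \emph{sequential} if each turn has one argument, and it is a \emph{permutation} if, in addition, each argument of $A$ occurs exactly once.

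\section{From AAF to ADL}
\label{sec:trans}

This section presents the new transformations. The difficulty with sequential dialogues is that an argument may be enunciated before those that defend it. Correctness may force its rejection at that moment, yet it must be reconsidered when its allies arrive. We therefore keep, apart from the labels, a set of \emph{claimed} arguments, and restart the updates from this set after each turn.

\subsection{Instantiating the Context}

\subsubsection{Remembering the dialogue: the fluents.} We keep $p_x$, $i_x$, $o_x$ and $cA_{y,x}$ with their initial values. We add $\fl{new}_x$, which marks the current turn, and two control fluents $\fl{rec}$ and $\fl{load}$. A \emph{selection rule} supplies further memory fluents and a formula $\fl{claim}_x$ for each argument. Added fluents are initially false.

\subsubsection{Restarting the updates: the events.} The action $enunciate_x$ has precondition $\top$ and effect $\fl{new}_x\wedge\fl{rec}$. We write $\gamma\Rightarrow f\leftarrow\varphi$ for a pair of exogenous events: one with trigger $\gamma\wedge\varphi$ and effect $f$, the other with trigger $\gamma\wedge\neg\varphi$ and effect $\neg f$. Assignments with the same guard $\gamma$ take place in one step and all read the state preceding that step. Besides the four update events, we use, for all $x\in A$:
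\begin{align*}
\fl{rec}&\Rightarrow p_x\leftarrow p_x\vee\fl{new}_x,\quad \fl{new}_x\leftarrow\bot,\quad \fl{rec}\leftarrow\bot,\quad \fl{load}\leftarrow\top;\\
\fl{load}&\Rightarrow i_x\leftarrow\fl{claim}_x,\quad o_x\leftarrow\neg\fl{claim}_x,\quad \fl{load}\leftarrow\bot.
\end{align*}
The selection rule updates its memory by assignments guarded by $\fl{rec}$. Its \emph{claimed set} $C$ consists of the arguments $x$ for which $\fl{claim}_x$ holds when $\fl{load}$ does. We require of a selection rule that $C$ always be a conflict-free subset of $P$.

\subsubsection{Priority rules.} The exogenous events form three levels. The highest contains the events guarded by $\fl{rec}$ or $\fl{load}$, the next contains the $\Delta^1$ and $I^1$ events, and the lowest contains the $\Delta^2$ and $I^2$ events. We set $e\succ e'$ iff $e$ is on a strictly higher level than $e'$.

\subsection{Selecting the Claimed Arguments}

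Let $\varphi=(\varphi_x)_{x\in A}$ be formulas describing a subset of $P$. The last three of the following formulas say that this subset is admissible, complete and stable in $AF_P$:
\begin{align*}
\fl{att}_x(\varphi)&\equiv\textstyle\bigvee_y(\varphi_y\wedge cA_{y,x}),\\
\fl{def}_x(\varphi)&\equiv\textstyle\bigwedge_y\big((p_y\wedge cA_{y,x})\rightarrow\fl{att}_y(\varphi)\big),\\
\fl{adm}(\varphi)&\equiv\textstyle\bigwedge_x\big(\varphi_x\rightarrow(\neg\fl{att}_x(\varphi)\wedge\fl{def}_x(\varphi))\big),\\
\fl{comp}(\varphi)&\equiv\fl{adm}(\varphi)\wedge\textstyle\bigwedge_x\big((p_x\wedge\fl{def}_x(\varphi))\rightarrow\varphi_x\big),\\
\fl{stb}(\varphi)&\equiv\textstyle\bigwedge_x\big(p_x\rightarrow(\varphi_x\leftrightarrow\neg\fl{att}_x(\varphi))\big).
\end{align*}

\subsubsection{The closing-run rule.} An argument that is heard for the first time and attacks what has just been said opens a new \emph{run}. Any other enunciation joins the current run. The run is claimed if it is a complete extension of $AF_P$, and otherwise nothing is claimed. With fluents $r_x$ for the run and $m_x$ for the previous turn:
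\begin{gather*}
\fl{cut}\equiv\textstyle\bigvee_{x,y}(\fl{new}_x\wedge\neg p_x\wedge m_y\wedge cA_{x,y}),\qquad \fl{claim}_x\equiv r_x\wedge\fl{comp}(r),\\
\fl{rec}\Rightarrow r_x\leftarrow\fl{new}_x\vee(r_x\wedge\neg\fl{cut}),\quad m_x\leftarrow\fl{new}_x.
\end{gather*}
The claimed set is complete or empty, hence conflict-free. We call this transformation $T_{run}$.

\subsubsection{The last-word rule.} A present argument $x$ \emph{has the last word} if no argument in conflict with $x$ has been enunciated in or after the latest turn containing $x$. The second rule claims exactly these arguments, with $\fl{claim}_x\equiv w_x$ and
\[
\fl{rec}\Rightarrow w_x\leftarrow(w_x\vee\fl{new}_x)\wedge\textstyle\bigwedge_y\neg\big(\fl{new}_y\wedge(cA_{x,y}\vee cA_{y,x})\big).
\]
If $x$ and $y$ are present and in conflict, and the latest turn of $y$ is not before that of $x$, then $x$ is not claimed. So the claimed set is conflict-free. We call this transformation $T_{word}$.

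\addtocounter{example}{-1}
\begin{example}(continued)
Consider the permutation $b_2,b_1,a_1,a_2$ of $AF_2$. The third turn opens the run $\{a_1\}$, and $a_1$ has the last word. It cannot be accepted yet, because $b_2$ is unattacked, but both rules remember it. After the fourth turn, both claim $\{a_1,a_2\}$.
\end{example}

\section{Formal properties}

We first establish termination and correctness, then turn to completeness for sequential dialogues, and finally to the other semantics. The proofs are in the appendix. All our contexts have $O(n^2)$ fluents and events, have triggers of size $O(n^3)$, and can be computed from $AF$ in polynomial time.

The first two results hold for every selection rule and every dialogue, including those with repetitions and simultaneous enunciations.

\begin{theorem}[Termination]\label{th:term}
In the contexts of Section~\ref{sec:trans}, each turn leads to an argumentative state in at most $2n+2$ steps.
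\end{theorem}

A conflict-free set $C\subseteq P$ has a greatest subset that is admissible in $AF_P$, namely the union of all such subsets. We denote it by $C^{\downarrow}$.

\begin{theorem}[Correctness]\label{th:corr}
In the contexts of Section~\ref{sec:trans}, the outcome after a turn with claimed set $C$ is a complete labelling of $AF_P$. Its IN set is the least complete extension of $AF_P$ that contains $C^{\downarrow}$.
\end{theorem}

\subsubsection{Simultaneous and sequential completeness.} The completeness theorem of~\cite{munro24} states that each complete labelling is reached by some dialogue. For the transformation considered there, large turns cannot be avoided.

\begin{proposition}\label{pr:wide}
Under the ``last enunciated last updated'' transformation, every dialogue that reaches the stable labelling of $AF_k$ with IN set $\{a_1,\dots,a_k\}$ has a turn containing all of $a_1,\dots,a_k$. This holds whether or not the fluents $l_x$ that are still true at the end of a turn are then cleared.
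\end{proposition}

We call a transformation \emph{anonymous} if, for every automorphism $\alpha$ of $AF$ and every permutation $x_1,\dots,x_n$ whose outcome has IN set $E$, the outcome of $\alpha(x_1),\dots,\alpha(x_n)$ has IN set $\alpha(E)$. This holds whenever the outcome depends on the attacks and on the order but not on the names of the arguments, as it does for $T_{run}$ and $T_{word}$. We can now state the main result.

\begin{theorem}[Sequential completeness]\label{th:main}
Let $AF$ be an AAF.

(i) If $AF$ is not a clique, then under $T_{run}$ every complete labelling of $AF$ is reached by a permutation.

(ii) If $AF$ is a clique, the same holds for every complete labelling except the all-UNDEC one, which is reached by a sequential dialogue of $n+1$ turns.

(iii) If $AF$ is a clique, there is no anonymous transformation under which permutations reach all its complete labellings.
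\end{theorem}

Together with Theorem~\ref{th:corr}, this shows that on any framework other than a clique, the outcomes of the permutations are exactly the complete labellings. Moreover, the single transformation $T_{run}$ achieves this on every framework on which some anonymous transformation does.

\addtocounter{example}{-1}
\begin{example}(continued)
The permutations $(b_2,b_1,a_1,a_2)$, $(a_1,a_2,b_1,b_2)$ and $(a_1,b_1,b_2,a_2)$ have the final runs $\{a_1,a_2\}$, $\{b_1,b_2\}$ and $\{a_2\}$. The last run is not complete, so it leads to the grounded extension $\emptyset$. All three complete extensions of $AF_2$ are obtained, whereas by Proposition~\ref{pr:wide} no sequential dialogue gives the first one under the ``last enunciated last updated'' transformation.
\end{example}

\subsubsection{Completeness with a local rule.} The closing-run rule tests a whole set at once, and it is sensitive to the order of unrelated arguments. The last-word rule has neither feature: the claim of an argument depends only on its position relative to the arguments in conflict with it. By Theorem~\ref{th:corr}, $T_{word}$ also satisfies the \emph{last-word principle}: if $x$ has the last word and $\{x\}$ is admissible in $AF_P$, then $x$ is IN.

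Call a component \emph{drawn} in a labelling if it has no self-attack, all its attacks are mutual, and all its arguments are UNDEC.

\begin{theorem}[Completeness of the last-word rule]\label{th:word}
Let $\mathcal{L}$ be a complete labelling of $AF$.

(i) Under $T_{word}$, $\mathcal{L}$ is reached by a dialogue without repetition that has one turn of two arguments for each drawn component, all other turns having one argument.

(ii) If $\mathcal{L}$ has a drawn component, then no sequential dialogue reaches $\mathcal{L}$ under any transformation that satisfies the last-word principle.

Hence a permutation reaches $\mathcal{L}$ under $T_{word}$ iff $\mathcal{L}$ has no drawn component. This includes all preferred labellings.
\end{theorem}

On a connected framework, permutations under $T_{word}$ therefore miss at most one complete labelling, and they miss none if some attack is one-way.

\subsubsection{Other semantics.} By Theorem~\ref{th:corr}, the selection rule $\fl{claim}_x\equiv\bot$ always gives the grounded labelling of $AF_P$. For the preferred and stable semantics, we follow this rule with a search over the arguments left undecided, which gives up the most recent arguments last.

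Recency is stored in fluents $\fl{aft}_{x,y}$, read as ``$x$ comes after $y$''. Initially they describe an arbitrary strict total order, which only serves to break ties. We also add counter fluents $c_x$, control fluents $\fl{init}$ and $\fl{scan}$, all initially false, and the assignments
\begin{align*}
\fl{rec}&\Rightarrow\fl{aft}_{x,y}\leftarrow(\fl{new}_x\wedge\neg\fl{new}_y)\vee\big((\fl{new}_x\leftrightarrow\fl{new}_y)\wedge\fl{aft}_{x,y}\big),\quad\fl{init}\leftarrow\top.
\end{align*}
Let $\fl{und}_x\equiv p_x\wedge\neg i_x\wedge\neg o_x$, $\psi_x\equiv i_x\vee c_x$ and $\fl{zero}\equiv\bigwedge_x\neg c_x$, and let $\oplus$ denote exclusive or. The following events form a fourth priority level, below the other three:
\begin{align*}
\fl{init}&\Rightarrow c_x\leftarrow\fl{und}_x,\quad\fl{init}\leftarrow\bot,\quad\fl{scan}\leftarrow\top;\\
\fl{scan}\wedge\fl{ok}&\Rightarrow i_x\leftarrow\psi_x,\quad o_x\leftarrow\neg p_x\vee\fl{att}_x(\psi),\quad\fl{scan}\leftarrow\bot;\\
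\fl{scan}\wedge\neg\fl{ok}\wedge\neg\fl{zero}&\Rightarrow c_x\leftarrow\fl{und}_x\wedge\big(c_x\oplus\textstyle\bigwedge_y(\fl{aft}_{x,y}\rightarrow\neg c_y)\big);\\
\fl{scan}\wedge\neg\fl{ok}\wedge\fl{zero}&\Rightarrow\fl{scan}\leftarrow\bot.
\end{align*}
Taking $\fl{ok}\equiv\fl{adm}(\psi)$ defines the transformation $T_p$, and taking $\fl{ok}\equiv\fl{stb}(\psi)$ defines $T_s$.

\begin{theorem}[Preferred and stable semantics]\label{th:ps}
The transformations $T_p$ and $T_s$ are anonymous and satisfy the following for every AAF.

(i) Each turn leads to an argumentative state in at most $2n+3+2^u$ steps, where $u$ is the number of UNDEC arguments in the grounded labelling of $AF_P$ after that turn.

(ii) Under $T_p$, every outcome is a preferred labelling of $AF_P$. Under $T_s$, the outcome is a stable labelling of $AF_P$ if there is one, and its grounded labelling otherwise.

(iii) Every preferred (resp.\ stable) labelling of $AF$ is reached under $T_p$ (resp.\ $T_s$) by each permutation that puts its IN arguments last.
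\end{theorem}

Under $T_s$, an UNDEC argument in the outcome thus signals that no stable extension exists, and the dialogue can go on. The exponential term is not surprising, given the known hardness of these semantics~\cite{dt}.

\begin{proposition}\label{pr:hard}
Consider a transformation whose contexts are computable in polynomial time, and whose outcomes are always preferred, or always stable when a stable labelling exists. If it takes polynomially many steps per turn, then $\mathrm{P}=\mathrm{NP}$. If it takes $2^{o(n)}$ steps per turn, then the Exponential Time Hypothesis fails.
\end{proposition}

\section{Conclusion}

This paper has shown that the order of enunciation alone can select any complete labelling of any framework that is not a clique, with linearly many update steps per turn, and that the exception is unavoidable for anonymous transformations. The same action language supports the preferred and stable semantics, at an exponential cost in the worst case.

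These results concern what the formalism can express. We do not claim that either selection rule describes how people assess a debate, and the closing-run rule in particular was designed to be optimal. Since our contexts recompute the labels after each turn, it also remains to study how this affects the causal relations that can be read from the traces.

\newpage
\section*{Appendix}

\begin{proof}[Termination and correctness, Theorems~\ref{th:term} and~\ref{th:corr}]
A true guard always triggers an event, so $\fl{rec}$ and $\fl{load}$ are false in an argumentative state. After a turn is enunciated, the first step therefore performs the $\fl{rec}$ assignments and the second performs the $\fl{load}$ assignments. From then on only update events occur. Absent arguments are out and not in, and no update event changes them. They trigger no $\Delta$ event and prevent no $I$ event, so we may work in $AF_P$, to which all attackers and sets $E^+$ now refer.

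Let $\In$ and $\Out$ be the current sets of present arguments that are in and out. After the second step, $\In=C$ and $\Out=P\setminus C$. Call the pair $(\In,\Out)$ \emph{sound} if the two sets are disjoint, all attackers of members of $\In$ are in $\Out$, and each member of $\Out$ has an attacker in $\In$. For disjoint sets, this says exactly that no $\Delta^1$ or $I^1$ event is triggered. Put $D=C^{\downarrow}$.

\emph{Contraction.} As long as the pair is not sound, only $\Delta^1$ and $I^1$ events occur. Each such step removes at least one element from $\In\cup\Out$ and adds none. So the sets stay disjoint, and a sound pair is obtained within $|P|$ steps.

Throughout this phase, $D\subseteq\In$ and $D^+\subseteq\Out$. This holds at the start, since $D\subseteq C$ and $C$ is conflict-free. It is preserved by each step: a member of $D$ has all its attackers in $D^+\subseteq\Out$, so no $\Delta^1$ event acts on it, and a member of $D^+$ has an attacker in $D\subseteq\In$, so no $I^1$ event acts on it.

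At the end of the phase, soundness makes $\In$ an admissible subset of $C$. Hence $\In=D$, and then $\Out=D^+$.

\emph{Expansion.} From a sound pair, a step adds to $\In$ the set $X$ of arguments outside $\In$ whose attackers are all in $\Out$. It adds to $\Out$ the set $Y$ of arguments outside $\Out$ that have an attacker in $\In$. Every member of $\In\cup X$ has all its attackers in $\Out$, and every member of $\Out\cup Y$ has an attacker in $\In$. As $\In$ and $\Out$ are disjoint, so are $\In\cup X$ and $\Out\cup Y$, and the new pair is sound. Thus no $\Delta^1$ or $I^1$ event is triggered again. Each step enlarges $\In\cup\Out$, so within $|P|$ further steps no event is triggered. The total is at most $2|P|+2$ steps, which proves Theorem~\ref{th:term}.

In the final state the pair is sound and $X=Y=\emptyset$, which is the definition of a complete labelling. Its IN set contains $D$. Let $E$ be any complete extension containing $D$. The inclusions $\In\subseteq E$ and $\Out\subseteq E^+$ hold when the expansion starts. They are preserved, because they imply that $E$ defends each member of $X$ and attacks each member of $Y$. So the final IN set is contained in $E$, which proves Theorem~\ref{th:corr}. \qed
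\end{proof}

\begin{proof}[Proposition~\ref{pr:wide}]
Call an index $j$ \emph{blocked} in a state that satisfies $p_{b_j}\wedge\neg o_{b_j}\wedge\neg i_{a_j}$. The only attacker of $b_j$ is $a_j$, so an update event that sets $o_{b_j}$ requires $i_{a_j}$. An update event that sets $i_{a_j}$ requires $o_{b_j}$. Hence a blocked index stays blocked until $a_j$ is enunciated.

Take a dialogue that reaches the given labelling. Let $X$ be its first turn that leads to an argumentative state in which all the $b_j$ are present and out.

Suppose that $b_j\in X$ for some $j$. Just after the enunciation, $b_j$ is present and not out, and $l_{b_j}$ holds. While some $f$-copy is triggered, only $f$-copies occur, and none acts on $b_j$. Consider the first state after the enunciation in which no $f$-copy is triggered. If $a_j$ is not in, then $j$ is blocked. If $a_j$ is in, then a copy of $\Delta^1_{b_j,a_j}$ is triggered, and it must be the $l$-copy. No triggered event has priority over it, so it occurs, and no $\Delta^2$ event occurs with it. Then $j$ is blocked in the next state. In both cases $b_j$ is not out at the end of the turn, a contradiction.

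So $X$ contains no $b_j$, and all the $b_j$ are present in the argumentative state preceding $X$. By the choice of $X$, one of them is not out in that state. It attacks every $a_j$ and no $\Delta^1$ event is triggered, so no present $a_j$ is in; the absent ones are not in either. Since no $I^1$ event is triggered, no $b_j$ is out. Thus every index is blocked before $X$. None is blocked at the end of the turn, so $X$ contains every $a_j$.

The argument uses the value of a fluent $l_x$ only during a turn in which $x$ is enunciated, so it holds under both conventions. \qed
\end{proof}

\begin{proof}[Sequential completeness, Theorem~\ref{th:main}]
After a permutation $x_1,\dots,x_n$, the run is $\{x_k,\dots,x_n\}$, where $k\geq 2$ is the largest index such that $x_k$ attacks $x_{k-1}$, and $k=1$ if there is no such index. Let $G$ be the grounded extension. By Theorem~\ref{th:corr}, the IN set of the outcome is the run if the run is a complete extension, and $G$ otherwise.

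\emph{Extensions other than $G$.} Let $E\neq G$ be complete. If $E^+$ were empty, the members of $E$, being defended by $E$, would be unattacked. This would give $E\subseteq G$ and so $E=G$. Hence some $x\in E$ attacks some $y$, and $y\notin E$. Enunciate the arguments outside $E\cup\{y\}$, then $y$, then $x$, then the rest of $E$. The argument $x$ opens a run, and no later argument does, since $E$ is conflict-free. The final run is $E$, so the labelling of $E$ is reached.

\emph{The extension $G$.} Suppose that no permutation reaches the grounded labelling. Then the final run of every permutation is a complete extension different from $G$, and in particular it is conflict-free. We show that $AF$ is a clique.

$\bullet$ No argument attacks itself, since the final run contains the last argument, which can be chosen freely.

$\bullet$ All attacks are mutual. Indeed, if $x$ attacks $y$ and $y$ does not attack $x$, then a permutation ending with $x,y$ has both arguments in its final run.

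$\bullet$ If $x$ and $y$ are in conflict, every third argument $z$ is in conflict with one of them. Otherwise, a permutation ending with $x,z,y$ has all three in its final run.

So ``not in conflict'' is an equivalence relation, and each argument attacks, and is attacked by, exactly the arguments outside its class. There are at least two classes, since a framework without attacks has no complete extension other than $G$. Suppose that a class contains two distinct arguments $x$ and $x'$, and take $y$ in another class. A permutation ending with $y,x$ has the final run $\{x\}$. This set defends $x'$, so it is not complete, a contradiction. All classes are thus singletons and $AF$ is a clique. This proves (i).

\emph{Cliques.} The complete extensions of a clique are $G=\emptyset$ and the singletons. The singletons are reached by permutations, as shown above. In the dialogue $x_1,\dots,x_n,x_{n-1}$, the last turn does not open a run, because $x_{n-1}$ is already present. The final run contains $x_{n-1}$ and $x_n$, so it is not complete, and the outcome is the grounded labelling. This proves (ii).

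Finally, every bijection of $A$ is an automorphism of a clique. Under an anonymous transformation, the outcomes of all permutations therefore have IN sets of the same size. They cannot include both $\emptyset$ and a singleton, which proves (iii). \qed
\end{proof}

\begin{proof}[Completeness of the last-word rule, Theorem~\ref{th:word}]
(i) Let $E$ be the IN set of $\mathcal{L}$. A component that does not meet $E$ does not meet $E^+$ either, so all its arguments are UNDEC. In each component $K$ we choose a non-empty set $Z_K$ as follows.

(a) If $K$ meets $E$, let $Z_K=E\cap K$.

(b) If $K$ does not meet $E$ and is not drawn, then some $z\in K$ attacks itself or has an attacker that it does not attack. Let $Z_K=\{z\}$.

(c) If $K$ is drawn, it has at least two arguments, since an unattacked argument is IN. Let $Z_K$ consist of two distinct arguments of $K$ that are in conflict.

We treat the components one after the other. For each $K$, we enunciate the arguments of $K\setminus Z_K$ one at a time, by non-increasing distance from $Z_K$. We then enunciate $Z_K$, one argument at a time in cases (a) and (b), and in a single turn in case (c). Let $C$ be the final claimed set.

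Each argument of $K\setminus Z_K$ is in conflict with an argument strictly closer to $Z_K$, which is enunciated later. Hence $C\cap K\subseteq Z_K$. In case (a), the members of $Z_K$ are followed only by members of $E$ and by arguments of other components, so $C\cap K=E\cap K$. In case (c), the two arguments are in conflict and share a turn, so $C\cap K=\emptyset$. In case (b), $z$ lies in no admissible subset of $C$. This is clear if $z$ attacks itself. Otherwise $z$ has an attacker $y$ that it does not attack. All attackers of $y$ are in $K$ and $C\cap K\subseteq\{z\}$, so $C$ does not attack $y$.

As $E\subseteq C$ is admissible, we get $C^{\downarrow}=E$. Since $E$ is complete, the outcome is $\mathcal{L}$ by Theorem~\ref{th:corr}.

(ii) Let $K$ be drawn in $\mathcal{L}$, and take a sequential dialogue that enunciates every argument. Let $x$ be the member of $K$ enunciated last. It has the last word, as it does not attack itself, and $\{x\}$ is admissible, as the attacks in $K$ are mutual. By the principle, $x$ is IN, so the outcome is not $\mathcal{L}$.

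The equivalence follows from (i) and (ii). Finally, if $K$ is drawn in $\mathcal{L}$ and $x\in K$, then $E\cup\{x\}$ is admissible, so $\mathcal{L}$ is not preferred. \qed
\end{proof}

\begin{proof}[Preferred and stable semantics, Theorem~\ref{th:ps}]
The assignment to $\fl{aft}$ moves the arguments of the current turn after all the others and keeps the order within both groups. So $\fl{aft}$ is always a strict total order, and after a permutation it is the order of enunciation.

No event of the fourth level occurs while another event is triggered. By Theorems~\ref{th:term} and~\ref{th:corr}, each turn therefore first produces the grounded labelling of $AF_P$, within $2n+2$ steps. Let $G$ be its IN set, and let $U=\{y_0,\dots,y_{u-1}\}$ be its UNDEC set, listed from earliest to latest according to $\fl{aft}$. Every complete extension of $AF_P$ contains $G$ and avoids $G^+$, so it has the form $G\cup B$ with $B\subseteq U$. Give $B$ the value $v(B)=\sum_{y_j\in B}2^j$.

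The $\fl{init}$ step sets the counter $B=\{x\mid c_x\text{ holds}\}$ to $U$. While $\fl{scan}$ holds, the labels are unchanged, so no update event is triggered, and exactly one of the three $\fl{scan}$ guards is true. If $\fl{ok}$ fails and $B\neq\emptyset$, the bit of $y_j$ is flipped exactly when the bits of $y_0,\dots,y_{j-1}$ are all zero. This decreases $v(B)$ by one. Within $2^u$ steps, the search therefore either stops at the set $B^*$ of largest value for which $G\cup B^*$ passes the test $\fl{ok}$, or stops with the labels unchanged because no set passes.

Under $T_p$ the search succeeds, since $G$ is admissible. The admissible set $G\cup B^*$ is contained in a preferred extension $G\cup B$ with $B^*\subseteq B\subseteq U$. As $v(B)\leq v(B^*)$, we have $B=B^*$, so $G\cup B^*$ is preferred. Under $T_s$ the search succeeds iff $AF_P$ has a stable extension, and $G\cup B^*$ is then stable. On success, the last step installs the complete labelling of $G\cup B^*$. In all cases the labelling is then complete, the absent arguments are out and not in, and the control fluents are false, so the state is argumentative. This proves (i) and (ii). This description of the outcome of a permutation uses only the attacks and the order of enunciation, so both transformations are anonymous.

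For (iii), let $E=G\cup B$, with $B\subseteq U$, be a preferred (resp.\ stable) extension of $AF$, and take a permutation that puts $E$ last. After the last turn, $B$ consists of the $|B|$ latest elements of $U$. Since $E$ passes the test, $v(B^*)\geq v(B)$. If some element of $B$ were missing from $B^*$, the latest such element would be the most significant bit on which the two sets differ, giving $v(B^*)<v(B)$. So $E\subseteq G\cup B^*$. The latter set is admissible and $E$ is a maximal admissible set, hence they are equal. \qed
\end{proof}

\begin{proof}[Proposition~\ref{pr:hard}]
We use a variant of the standard reduction from satisfiability~\cite{dt}. Given a 3-CNF formula with $q\geq 1$ variables and $m$ clauses, take as arguments its $2q$ literals and its $m$ clauses. Complementary literals attack each other, each literal attacks the clauses that contain it, and each clause attacks itself and all literals.

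The literals that are true in a satisfying assignment form a non-empty stable extension. Conversely, a non-empty admissible set is a consistent set of literals. It must attack every clause, so it extends to a satisfying assignment. Hence the formula is satisfiable iff a stable extension exists, and also iff $\emptyset$ is not a preferred extension. If it is unsatisfiable, $\emptyset$ is the only preferred extension.

We can therefore decide satisfiability by building the context, simulating any permutation, and testing whether the outcome has a non-empty IN set (preferred case) or is stable (stable case). There are $n=2q+m$ turns, and each step is simulated in polynomial time. Polynomially many steps per turn would give $\mathrm{P}=\mathrm{NP}$. With $2^{o(n)}$ steps per turn, 3-SAT would be solved in time $2^{o(q+m)}$, which contradicts the Exponential Time Hypothesis by the sparsification lemma~\cite{ipz}. \qed
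\end{proof}

\end{document}
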